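# Characterizing the Matrix Problems That Admit Newton–Schulz-Type Schemes with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Newton–Schulz method and its variants with memory invert a matrix with a few products per step and converge superlinearly from all nearby seeds. We determine which other problems can be solved in this way. A problem is any map on tuples of complex matrices that respects direct sums. A scheme uses linear combinations, conjugate transposes, and a number of products, inversions and stored matrices that does not depend on the dimension. We prove that there is a scheme with fixed coefficients, defined at its limit and superlinear within a fixed number of steps, if and only if the solution is the leading block of the Moore–Penrose inverse of one linear pencil in the data. On open connected sets of data, R-superlinear convergence to a continuous limit that respects direct sums is enough. We then allow singular divided differences and arbitrary adaptive scalars, and ask for a superlinear gain on only a positive fraction of the seeds. Such schemes exist if and only if each solution is a limit of such blocks, for pencils of bounded size. In particular, none exists for the square root, the polar factor, the Lyapunov equation, $X+A^*X^{-1}A=Q$, or the Drazin inverse with unrestricted index.

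**Keywords:** nonlinear matrix equations; Moore–Penrose inverse; methods with memory; self-correcting iterations; order of convergence

**MSC:** 65F45; 65F60; 15A09

## 1. Introduction

Iterations made of matrix products are a standard tool for large dense problems. Their prototype is the Newton–Schulz scheme [1,2],

$$X_{k+1}=X_k(2I-AX_k),$$

which combines three properties. The number of matrix operations per step is independent of the dimension. The convergence is superlinear. Finally, the scheme is *self-correcting*: the superlinear convergence holds from every sufficiently accurate seed, whether or not it commutes with $A$.

In 2020, Artidiello et al. [3] introduced memory into this setting through the secant method. In 2023, Cordero et al. [4] added a Kurchatov-type scheme and Steffensen's scheme with memory, and applied them to the Moore–Penrose inverse. They proposed carrying their technique over to other generalized inverses and to the matrix equations of control theory, dynamic programming and ladder networks. More recent work on the inverse reduces the number of products [5] or chooses the scalar coefficients adaptively [6,7].

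For other equations, the three properties have been hard to keep together. Newton's method needs a Sylvester-type solve at each step. In 1986, Higham [8] showed that its commutative simplifications for the square root are unstable. The stable coupled iterations [9], like cyclic reduction [10], converge quadratically but depend on exact initial values. In 2011, Monsalve and Raydan [11] described secant methods whose divided differences are $n\times n$ matrices. These works study particular schemes. We know of no earlier criterion for whether some other scheme, perhaps with more memory, has all three properties.

In this manuscript, we give such a criterion for problems that respect direct sums and schemes with bounded cost and memory.

- A scheme with fixed coefficients, defined at its limit and superlinear within a fixed number of steps, exists exactly when the solution is a block of the Moore–Penrose inverse of one pencil (Theorem 1). After a simple correction, each scheme of [3,4] therefore solves every such problem.
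- On open connected sets of data, with a continuous limit that respects direct sums, R-superlinear convergence already forces this conclusion (Theorem 2).
- With singular divided differences and arbitrary adaptive scalars, the solvable problems are exactly the limits of such blocks for pencils of bounded size (Theorem 3). The limit can be removed for functions of a Hermitian matrix and, locally, for convergent power series (Theorems 4 and 5).

Several of our tools have a history. Bounding the ranks of commutators is the idea behind displacement rank [12]. Finite-rank criteria for rationality are due to Kronecker and Fliess for series [13], and to Duchamp and Reutenauer [14] and Miyagawa [15] for certain operator algebras. The exact case of Lemma 2 is a form of the zigzag argument for ring epimorphisms [16,17], and the connection between epimorphisms and Moore–Penrose closures appears in [18]. The use of division algebras in Theorem 2 goes back to Amitsur; see [19]. Our contribution is to derive these algebraic structures from the order of convergence of an arbitrary scheme.

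### *Basic Concepts of Matrix Problems and Programs*

Let $\mathbb H_n$ denote the Hermitian matrices of size $n$. We replace each complex matrix by its two Hermitian parts and pad rectangular matrices with zeros. Thus the data are tuples $A=(A_1,\dots,A_g)\in\mathbb H_n^g$. We write $\|\cdot\|$ for the Frobenius norm of a matrix or tuple, and $[M,T]=MT-TM$. Commutators and direct sums of tuples are taken componentwise.

**Definition 1.** A *matrix problem* is a set $\mathcal D\subseteq\bigcup_n\mathbb H_n^g$ together with a map $s$ that assigns to each $A\in\mathcal D$ a complex matrix of the same size. We require that, for all $A,A'\in\mathcal D$,

$$A\oplus A'\in\mathcal D,\qquad s(A\oplus A')=s(A)\oplus s(A').$$

No continuity is assumed, so generalized inverses are included.

**Definition 2.** A *program of cost $\mu$* starts from the registers $I,A_1,\dots,A_g,X_1,\dots,X_d$ and performs $\mu$ operations. Each operation creates a new register, which is either the product of two complex linear combinations of earlier registers or the inverse of one such combination. The outputs are linear combinations of the registers. The program is *defined* at $(A,X)$ if all its inverses exist there.

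The tuple $X\in\mathbb H_n^d$ is the memory. It holds previous iterates and any auxiliary matrices. As the inputs are Hermitian, conjugate transposes can be eliminated by carrying the adjoint of every register, which at most doubles the cost. Entrywise operations, such as Hadamard products or Schur factorizations, are outside the model.

A *pencil of size $r$* is an expression

$$P(A)=P_0\otimes I+\sum_{i=1}^gP_i\otimes A_i,\qquad P_i\in\mathbb C^{r\times r}.$$

We denote by $[P(A)^\dagger]_{11}$ the leading $n\times n$ block of its Moore–Penrose inverse.

We use the following standard facts about semialgebraic sets and maps [20].

- **(S1)** A semialgebraic set has finitely many isolated points.
- **(S2)** A projection of a semialgebraic set has a semialgebraic image and a semialgebraic section.
- **(S3)** A semialgebraic map on an open set is $C^1$ outside a closed null set.
- **(S4)** If $y(w,t)$ is a real semialgebraic function, with $t\in\mathbb R$, there is an integer $\kappa$ with the following property. For every $w$, after fewer than $\kappa$ points are removed, $y(w,\cdot)$ is $C^1$ and monotone on each remaining interval.

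Section 2 treats schemes with fixed coefficients, and Section 3 treats singular and adaptive ones. In Section 4, we specialize to matrix functions and analytic solutions. Section 5 contains examples, and Section 6 the conclusions.

## 2. Schemes with Fixed Coefficients

**Definition 3.** A *fixed scheme* is a program $\Phi(A,X)$ with $d$ outputs, Hermitian for Hermitian inputs, together with a fixed complex linear combination $\lambda(X)$ of $X_1,\dots,X_d$. Its iteration is $X\mapsto\Phi(A,X)$, and $\Phi^K$ denotes $K$ steps. The scheme *solves $s$ superlinearly* if there is an integer $K$ such that, for every $A\in\mathcal D$, it is defined at some point $(A,Z)$ with

$$\Phi(A,Z)=Z,\qquad \lambda(Z)=s(A),\qquad \|\Phi^K(A,X)-Z\|=o(\|X-Z\|)\quad\text{as }X\to Z. \tag{1}$$

The error constants and the region of convergence may depend on $A$. Consider, for instance, a method with memory that is defined at the solution and whose errors satisfy the usual inequality

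$$\|E_{k+1}\|\le\eta\prod_{i=0}^m\|E_{k-i}\|^{t_i},\qquad t_i\ge0,\quad\sum_it_i>1, \tag{2}$$

for all nearby seeds. It satisfies (1) with $K=m+1$.

We begin with two technical lemmas. A program is holomorphic wherever it is defined, so its partial derivatives $D_A$ and $D_X$ are complex linear.

**Lemma 1.** *Let $\psi$ be an output of a program of cost $\mu$, and let $\ell=g3^\mu$. There are indices $i_j$ and polynomials $b_j,c_j$ in the registers, depending only on the program, such that $D_A\psi(H)=\sum_{j=1}^\ell b_jH_{i_j}c_j$. Wherever the program is defined, and for every matrix $T$,*

$$[\psi,T]=\sum_{j=1}^{\ell}b_j[A_{i_j},T]c_j+D_X\psi([X,T]). \tag{3}$$

**Proof.** We claim that, after $k$ operations, the derivative of any linear combination of registers has at most $g3^k$ such terms. This is clear for $k=0$. The rules

$$D(MN)=(DM)N+M(DN),\qquad D(M^{-1})=-M^{-1}(DM)M^{-1}$$

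give at most $2g3^k$ terms for the next register. Adding a combination of older registers gives at most $g3^{k+1}$.

Programs commute with simultaneous similarity of their inputs. Conjugating by $e^{tT}$ and differentiating at $t=0$ gives (3). □

The next lemma converts an identity between commutators into a formula. The matrices $b_j,c_j$ in its hypothesis are arbitrary, and they do not appear in the resulting formula.

**Lemma 2.** *Let $\mathcal E$ be a set of data, and fix indices $i_1,\dots,i_\ell$. Suppose that square matrices $S,b_j,c_j$ $(j\le\ell)$ and $L_k,R_k$ $(k\le t)$ of the size of $A$ are attached to each $A\in\mathcal E$. Assume that*

$$S(A)T-TS(A')=\sum_{j=1}^\ell b_j(A)\,(A_{i_j}T-TA'_{i_j})\,c_j(A')+\sum_{k=1}^tL_k(A)\,T\,R_k(A') \tag{4}$$

*for all $A,A'\in\mathcal E$ and all $T$ of compatible size. Then there is one pencil $P$ of size $r=2\ell+t+2$ such that, at every $A\in\mathcal E$,*

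$$\|S-[P(A)^\dagger]_{11}\|\le\|L\|\left(\|S\|^2+\|c\|^2+\|R\|^2\right)^{1/2}. \tag{5}$$

*In particular, $S(A)=[P(A)^\dagger]_{11}$ if $t=0$.*

**Proof.** Form two lists of $r$ matrices,

$$\beta=(S,\ -I,\ -b_jA_{i_j},\ b_j,\ -L_k),\qquad \gamma=(I,\ S,\ c_j,\ A_{i_j}c_j,\ R_k).$$

Equation (4) reads $\sum_l\beta_l(A)T\gamma_l(A')=0$. By an *entry vector* of a list, we mean the vector in $\mathbb C^r$ obtained by reading the same entry of each of its matrices. Let $\Lambda$ be the span of all entry vectors of all the lists $\gamma(A')$, $A'\in\mathcal E$.

Taking matrix units for $T$ shows that every entry vector of $\beta(A)$ annihilates $\Lambda$ under the pairing $x^Ty$. Therefore,

$$\sum_l\beta_l(A)\tilde\gamma_l=0 \tag{6}$$

for every list $\tilde\gamma$ whose entry vectors lie in $\Lambda$.

Choose $W\in\mathbb C^{r\times r}$ with kernel $\Lambda$. For unknown matrices $Y,\tilde c_j,\tilde R_k$, form the block column

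$$\tilde\gamma=(I,\ Y,\ \tilde c_j,\ A_{i_j}\tilde c_j,\ \tilde R_k)$$

and impose $(W\otimes I)\tilde\gamma=0$. This is a linear system

$$P(A)\,(Y,\tilde c,\tilde R)=w\otimes I, \tag{7}$$

where $-w$ is the first column of $W$. The pencil $P$ does not depend on $A$, and we make it square by adding zero columns.

System (7) has the solution $(S,c,R)$. In (6), the terms containing $b_j$ cancel, so every solution satisfies

$$S-Y=\sum_kL_k\tilde R_k.$$

The solution of minimal norm has $\|\tilde R\|^2\le\|S\|^2+\|c\|^2+\|R\|^2$. For this solution, the Cauchy–Schwarz inequality bounds $\|S-Y\|$ by the right-hand side of (5).

If $w\ne0$, we multiply $W$ on the left by an invertible matrix so that $w=e_1$. The solutions are unchanged, and the minimal one has $Y=[P(A)^\dagger]_{11}$. If $w=0$, the minimal solution is zero, and we use the zero pencil instead. □

### *2.1. Self-Correcting Schemes for the Moore–Penrose Inverse*

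For rank-deficient matrices, the convergence results of [4] require seeds aligned with the singular vectors. This restriction disappears after a correction of a classical kind; compare [21,22]. For a matrix $P$, set

$$Y_k=(X_kP)^*X_k(PX_k)^*.$$

We apply the Newton–Schulz, secant, Kurchatov-type and Steffensen formulas to the corrected iterates:

$$\begin{aligned}
X_{k+1}&=2Y_k-Y_kPY_k,\\
X_{k+1}&=Y_{k-1}+Y_k-Y_{k-1}PY_k,\\
X_{k+1}&=2Y_{k-1}-(2Y_{k-1}-Y_k)PY_k,\\
X_{k+1}&=Y_{k-1}+(I-Y_{k-1}P)(2I-Y_kP)Y_k.
\end{aligned} \tag{8}$$

**Lemma 3.** *For every complex matrix $P$, the schemes (8) converge to $P^\dagger$ from all sufficiently close seeds. The first converges quadratically. The others have R-order at least $(1+\sqrt5)/2$, $(1+\sqrt5)/2$ and $1+\sqrt2$, respectively.*

**Proof.** Let $G=P^\dagger$, $E_k=X_k-G$ and $F_k=Y_k-G$. The correction is smooth and fixes $G$, so $\|F_k\|=O(\|E_k\|)$. Since $Y_k$ begins and ends with the factor $P^*$, we have $GPF_k=F_k=F_kPG$. Expanding (8), we find that $E_{k+1}$ equals, respectively,

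$$-F_kPF_k,\qquad -F_{k-1}PF_k,\qquad -(2F_{k-1}-F_k)PF_k,\qquad F_{k-1}PF_kPF_k.$$

For close seeds, each step at least halves the error. Hence, after the first step, (2) holds with $(t_0,t_1)=(2,0),(1,1),(1,1),(2,1)$. The R-order is at least the positive root of $p^2=t_0p+t_1$ [23]. □

### *2.2. Characterization of the Solvable Problems*

**Theorem 1.** *For a matrix problem $(\mathcal D,s)$, the following statements are equivalent.*

*(a) Some fixed scheme solves $s$ superlinearly.*

*(b) There is one pencil $P$ such that $s(A)=[P(A)^\dagger]_{11}$ for all $A\in\mathcal D$.*

*(c) The map $s$ is given by one finite formula built from $I,A_1,\dots,A_g$ by linear combinations, products, conjugate transposes and Moore–Penrose inverses.*

*(d) Some fixed scheme without inversions solves $s$ with $K=1$ and quadratic convergence.*

*If the $K$ steps in (a) have total cost $\mu$, the pencil in (b) can be taken of size $2g3^\mu+2$.*

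**Proof.** (a) ⇒ (b). Let $\mathcal F(A)$ be the set of points $Z$ at which the scheme is defined and (1) holds. At each of them, $D_X\Phi^K=0$. They are therefore isolated fixed points, and $\mathcal F(A)$ is finite by (S1).

We first choose $Z(A)\in\mathcal F(A)$ so that

$$Z(A)\oplus Z(A')\in\mathcal F(A\oplus A')\qquad\text{for all }A,A'\in\mathcal D. \tag{9}$$

Given finitely many data $A^1,\dots,A^p$, let $\hat A=\bigoplus_j(A^j\oplus A^j)$ and take $\hat Z\in\mathcal F(\hat A)$. Apply (3) to the outputs of $\Phi^K$. It shows that every $T$ commuting with $\hat A$ also commutes with $\hat Z$. Taking block projections and exchanges of equal blocks for $T$, we obtain $\hat Z=\bigoplus_j(Z^j\oplus Z^j)$.

Programs act blockwise, so the properties (1) pass to any selection of these blocks. Hence (9) can be met on every finite subset of $\mathcal D$. Each condition in (9) is closed in the compact space $\prod_A\mathcal F(A)$, so all of them can be met simultaneously.

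Now apply (3) to $\psi=\lambda\circ\Phi^K$ at $(A\oplus A',\,Z(A)\oplus Z(A'))$, with a matrix whose only nonzero block is an upper right block $T$. The last term vanishes by (9). The upper right block of the identity is (4), with $S=s$, $t=0$, and $b_j,c_j$ evaluated at the chosen fixed points. Lemma 2 gives (b) with the stated size.

(b) ⇒ (d) ⇒ (a). Apply the first scheme in (8) to $P(A)$, storing the $r^2$ blocks of the iterate. A step takes $O(r^3)$ products of $n\times n$ matrices. Lemma 3 gives (d), which implies (a).

(b) ⇒ (c). The maps on $\mathcal D$ given by formulas form a ring $\mathcal R$ in which every $x$ satisfies $xyx=x$ for some $y$. By von Neumann's theorem, matrix rings over $\mathcal R$ have the same property [24]. Thus $M=P^*PP^*$ satisfies $MQM=M$ for some matrix $Q$ over $\mathcal R$. The singular-value decomposition shows that $P^\dagger=P^*QP^*$, which is Zlobec's formula [2]. All blocks of $P^\dagger$ therefore belong to $\mathcal R$.

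(c) ⇒ (a). Store one matrix for each of the $p$ intermediate results of the formula, and update them simultaneously. A linear combination, product or conjugate transpose is recomputed from its stored arguments. A Moore–Penrose inverse is updated by the first scheme in (8), with its stored argument in the role of $P$.

The exact values form a fixed point. By Lemma 3, the Jacobian there is strictly block triangular. Hence (1) holds with $K=p$. □

Thus memory and inversions do not enlarge the class of problems solved by fixed schemes. Every problem in this class is solved by each of the four schemes (8). By (c), it also has a direct solution in $O(n^3)$ arithmetic operations by Gaussian elimination.

### *2.3. Analysis of R-Superlinear Convergence*

Definition 3 requires the same $K$ in every dimension. For the usual nonlinear equations, this uniformity is automatic.

We call a fixed point $Z$ *R-superlinearly attracting* if it is Lyapunov stable and every orbit starting sufficiently close to it satisfies $\|X^{(k)}-Z\|^{1/k}\to0$.

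**Theorem 2.** *Let $(\mathcal D,s)$ be a matrix problem such that $\mathcal D\cap\mathbb H_n^g$ is nonempty, open and connected for every $n\ge1$. Suppose that a fixed scheme is defined at fixed points $Z(A)\in\mathbb H_n^d$ that depend continuously on $A$, respect direct sums and satisfy $\lambda(Z(A))=s(A)$. If every $Z(A)$ is R-superlinearly attracting, then (1) holds with $K=d$. Consequently, all statements of Theorem 1 hold.*

**Proof.** Let $J(A)=D_X\Phi(A,Z(A))$. We must show that $J(A)^d=0$.

*Step 1: $J(A)$ is nilpotent.* Suppose not. Split the error as $E=E'+E''$, where $J$ is invertible on the first component and nilpotent on the second. Choose $c>0$ and norms with

$$|JE'|\ge4c|E'|,\qquad |JE''|\le c|E''|.$$

Near $Z$, both components of the nonlinear remainder are at most $c\max(|E'|,|E''|)$. There, the condition $|E''|\le|E'|$ is preserved, and under it each step multiplies $|E'|$ by at least $3c$. By stability, an orbit starting close enough with $E''=0\ne E'$ stays in this neighborhood. It is not R-superlinear, a contradiction.

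In particular, $I-J(A)$ is invertible. By the implicit function theorem, $Z$ and $J$ are real analytic in each dimension.

*Step 2: expansion at a scalar point.* Take $a\in\mathcal D\cap\mathbb R^g$. Around $(a,Z(a))$, all registers are power series in noncommuting variables. Since $I-J(a)$ is invertible, the fixed point equation can be solved degree by degree. Thus the Taylor series of $Z(aI+tB)$ is one noncommutative series in $tB$, the same in every dimension.

Take $B,C\in\mathbb H_n^g$, and restrict $J(aI+t(B\oplus C))$ to the invariant subspace of errors supported in the upper right block. The Taylor series of this restriction has the form

$$\mathcal J(t;B,C)=\sum_{u,v}t^{|u|+|v|}\,m_{u,v}\otimes B^u\otimes(C^v)^T.$$

Here $u,v$ run over words in $g$ letters, $B^u$ is the corresponding product, and $m_{u,v}\in\mathbb C^{d\times d}$.

By Step 1, $\mathcal J^{dn^2}=0$. Each coefficient of this identity is polynomial in the entries of $B$ and $C$. It vanishes on Hermitian tuples, so it vanishes identically.

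*Step 3: reduction of the exponent.* Let $U$ be the diagonal matrix of the successive $n$th roots of unity, and let $V$ be the cyclic shift. They commute up to a scalar, and the products $U^jV^k$ span $\mathbb C^{n\times n}$. With commuting indeterminates $\xi_1,\dots,\xi_4$, let $\mathcal A$ be the complex algebra generated by

$$\xi_1U\otimes I,\qquad \xi_2V\otimes I,\qquad I\otimes\xi_3U,\qquad I\otimes\xi_4V.$$

In an element of $\mathcal A$, the coefficient of each monomial in the $\xi_i$ is zero or invertible. Comparing leading monomials shows that $\mathcal A$ has no zero divisors. Moreover, $\mathcal A$ is a finitely generated module over the central subring $\mathbb C[\xi_1^n,\dots,\xi_4^n]$. Inverting the nonzero elements of this subring therefore gives a division ring $\Delta$. The formal Laurent series $\Delta((t))$ also form a division ring.

Expand each $B_i$ and each $C_i^T$ in the products $U^jV^k$. Replace $U,V$ by $\xi_1U,\xi_2V$ in the former and by $\xi_3U,\xi_4V$ in the latter. Then $\mathcal J$ becomes a $d\times d$ matrix over $\Delta((t))$, which is nilpotent by Step 2. Over a division ring, its $d$th power must vanish.

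Setting all $\xi_i=1$ and $C=B$ shows that the Taylor series of $J(aI+tB)^d$ is zero for every $B$. Hence $J^d=0$ near $aI$. By analyticity and connectedness, $J^d=0$ on all of $\mathcal D$. □

## 3. Schemes with Divided Differences and Adaptive Parameters

Many methods with memory fall outside Section 2. They may invert $X_k-X_{k-1}$, which is singular at the solution, or use parameters computed from norms and traces. The next definition covers all of these. Let $\mathcal Q(Z,\delta)$ be the open cube in $\mathbb H_n^d$ with center $Z$ and half-side $\delta$, in fixed real coordinates.

**Definition 4.** A matrix problem is *refinable with cost $\mu$ and memory $d$* if, for each $A\in\mathcal D$, there are $Z\in\mathbb H_n^d$, $\theta>0$ and positive sequences $\delta_k\to0$, $\varepsilon_k\to0$ with the following property. For a fraction at least $\theta$, by volume, of the seeds $X\in\mathcal Q(Z,\delta_k)$, some program $\psi$ of cost $\mu$ is defined at $(A,X)$ and satisfies

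$$\|\psi(A,X)-s(A)\|<\varepsilon_k\delta_k. \tag{10}$$

The problem is *refinable* if this holds for some $\mu$ and $d$.

The program and its scalars may depend in any way on $A$, $X$ and even the exact solution. The tuple $Z$ is also arbitrary: it may contain the solution, its inverse or a matrix of eigenvectors. Any method of bounded cost that satisfies (2) for almost all nearby seeds makes its problem refinable. So does a fixed scheme satisfying (1).

Allowing Moore–Penrose inverses inside the programs would not enlarge this class. Starting from the last one, each $M^\dagger$ can be replaced by $(M^*M+\tau I)^{-1}M^*$, with $\tau>0$ small enough to preserve (10).

**Theorem 3.** *For a matrix problem $(\mathcal D,s)$, the following statements are equivalent.*

*(a) The problem is refinable.*

*(b) There is an integer $\ell$ such that, for every $A\in\mathcal D$, the linear map $T\mapsto[s(A),T]$ is a limit of maps of the form $T\mapsto\sum_{j=1}^\ell b_j[A_{i_j},T]c_j$.*

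*(c) There is an integer $r$ such that, for every $A\in\mathcal D$, some pencils $P^{(k)}$ of size $r$, which may depend on $A$, satisfy $[P^{(k)}(A)^\dagger]_{11}\to s(A)$.*

*If (a) holds with cost $\mu$, one can take $\ell=2g3^\mu$ and $r=4\ell+4$, whatever the memory $d$.*

**Proof.** (a) ⇒ (b). A program of cost $\mu$ is determined by one of $2^\mu$ patterns of products and inversions, and by a coefficient vector $\alpha\in\mathbb R^q$, where

$$q=2(2\mu+1)(1+g+d+\mu).$$

Fix $A\in\mathcal D$ of size $n$, and put $S=s(A)$ and $N=qn^2$. We apply Definition 4 to $\hat A=I_N\otimes A$, whose solution is $\hat S=I_N\otimes S$. After passing to a subsequence and decreasing $\theta$, we may use a single pattern, with programs $\psi_\alpha$. The constants below do not depend on $k$.

*Step 1: a seed at which the output is insensitive.* Consider the set of $(\varepsilon,\delta,X,\alpha)$ for which $X\in\mathcal Q(Z,\delta)$, the program $\psi_\alpha$ is defined at $(\hat A,X)$, and $\|\psi_\alpha(\hat A,X)-\hat S\|<\varepsilon\delta$. This set is semialgebraic. By (S2), we can select $\alpha$ semialgebraically in $(\varepsilon,\delta,X)$ wherever a choice exists.

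For $(\varepsilon,\delta)=(\varepsilon_k,\delta_k)$, the selection $\alpha_k(X)$ is defined on an open set $G_k\subseteq\mathcal Q_k=\mathcal Q(Z,\delta_k)$ of relative volume at least $\theta$. Put

$$Y_k(X)=\psi_{\alpha_k(X)}(\hat A,X).$$

Let $y$ be the real or imaginary part of an entry of $Y_k-\hat S$, extended by zero outside $G_k$. Then $|y|\le\varepsilon_k\delta_k$. By (S4), $y$ has at most $\kappa$ monotone pieces on each coordinate line, with $\kappa$ independent of $k$ and of the line. The integral of $|\partial_jy|$ along a line in direction $j$ is therefore at most $2\kappa\varepsilon_k\delta_k$. Fubini's theorem gives

$$\int_{G_k}|\partial_jy|\le\kappa\,\varepsilon_k\operatorname{vol}\mathcal Q_k\le\frac{\kappa\,\varepsilon_k}{\theta}\operatorname{vol}G_k.$$

Summing over all $j$ and $y$, and using (S3), we find $X^{(k)}\in G_k$ near which $\alpha_k$ is $C^1$ and at which $DY_k=O(\varepsilon_k)$.

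Let $\psi$ be the program whose coefficients are frozen at $\alpha_k(X^{(k)})$. The chain rule at $X^{(k)}$ gives

$$\|D_X\psi(E)\|=O(\varepsilon_k)\|E\|\qquad\text{for Hermitian tuples }E\text{ with }D\alpha_k(E)=0. \tag{11}$$

*Step 2: perturbations that do not change the scalars.* The Hermitian $N\times N$ matrices supported in the first row and column form a real space of dimension $2N-1>qn^2$. On this space, impose

$$D\alpha_k\big(\mathrm i\,[X^{(k)},H\otimes T]\big)=0\qquad\text{for all }T\in\mathbb H_n.$$

These are $qn^2$ real linear equations, so they have a solution $H\ne0$. Its rank is at most two. After scaling,

$$H=vv^*+\sigma ww^*,$$

with $v,w$ orthonormal and $|\sigma|\le1$.

Apply (3) to $\psi$ at $(\hat A,X^{(k)})$, with the matrix $H\otimes T$. The seeds $X^{(k)}$ are bounded, so (11) bounds the last term. Since $\psi(\hat A,X^{(k)})=\hat S+O(\varepsilon_k)$, we obtain

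$$H\otimes[S,T]=\sum_{j=1}^{g3^\mu}b_j\,\big(H\otimes[A_{i_j},T]\big)\,c_j+O(\varepsilon_k)\|T\|. \tag{12}$$

This holds for Hermitian $T$, and then for all $T$ by linearity.

Put $V=v\otimes I_n$ and $W=w\otimes I_n$. For every $n\times n$ matrix $M$,

$$H\otimes M=VMV^*+\sigma WMW^*,\qquad V^*(H\otimes M)V=M.$$

Multiply (12) by $V^*$ on the left and by $V$ on the right. The left-hand side becomes $[S,T]$, and each summand becomes two terms of the form required in (b). Letting $k\to\infty$ proves (b) with $\ell=2g3^\mu$.

(b) ⇒ (c). Fix $A$, put $S=s(A)$, and take one of the approximating maps. The remainder

$$T\mapsto[S,T]-\sum_{j=1}^\ell b_j[A_{i_j},T]c_j$$

is a sum of $t=2\ell+2$ terms $LTR$. Its coefficient matrix $\sum\operatorname{vec}(L)\operatorname{vec}(R)^T$ has rank at most $t$ and tends to zero with the remainder. The singular-value decomposition of this matrix rewrites the remainder as $\sum_{k\le t}L_kTR_k$, with $\|L\|\,\|R\|$ equal to the sum of the singular values. This product can therefore be made arbitrarily small.

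Apply Lemma 2 to $\mathcal E=\{A\}$, with $\tau L$ and $R/\tau$ in place of $L$ and $R$. We obtain a pencil of size $4\ell+4$ whose error is at most

$$\|L\|\left(\tau^2\|S\|^2+\tau^2\|c\|^2+\|R\|^2\right)^{1/2}.$$

As $\tau\to0$, this bound tends to $\|L\|\,\|R\|$. This proves (c).

(c) ⇒ (a). We have $P^\dagger=\lim_{\tau\to0^+}(P^*P+\tau I)^{-1}P^*$. Block Gaussian elimination evaluates the expression on the right with $O(r^3)$ operations, and its pivots are positive definite. Thus programs of bounded cost approximate $s(A)$ arbitrarily well without reading the seeds. □

In other words, if seeds of accuracy $\delta$ can be improved to accuracy $o(\delta)$ at bounded cost, then any accuracy can be reached at bounded cost without seeds.

The same proof allows the memory to grow as $o(n)$ with the dimension, since $2N-1>qn^2$ still holds for large $N$. Some restriction is necessary, because $n^2$ generic seeds span all matrices.

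A bound on the rank is preserved under limits, so statement (b) gives a practical test.

**Corollary 1.** *If a matrix problem is refinable with cost $\mu$, and $\ell=2g3^\mu$, then*

$$\operatorname{rank}[s(A),T]\le\ell\,\max_i\operatorname{rank}[A_i,T] \tag{13}$$

*for all $A\in\mathcal D$ and all $T$.*

## 4. Matrix Functions and Nonlinear Matrix Equations

For two large families, we now show that singular and adaptive schemes solve exactly the same problems as fixed ones. The first proof uses the classical relation between Loewner matrices and rational interpolation [25].

**Theorem 4.** *Let $\Omega\subseteq\mathbb R$ and $f:\Omega\to\mathbb C$ be arbitrary. The problem $A\mapsto f(A)$, on Hermitian matrices with spectrum in $\Omega$, is refinable if and only if there are polynomials $h,p,q$ such that*

$$f(A)=h(A)+p(A)\,q(A)^\dagger \tag{14}$$

*for all these matrices. In that case, a fixed scheme without inversions solves it quadratically.*

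**Proof.** If (14) holds, Theorem 1 supplies the scheme. Conversely, assume that the problem is refinable. If $\Omega$ is finite, interpolation gives (14), so let $\Omega$ be infinite.

For distinct points $x_i,y_j\in\Omega$, take $A=\operatorname{diag}(x_i)\oplus\operatorname{diag}(y_j)$. Let $T$ have upper right block $(1/(x_i-y_j))$ and zeros elsewhere. Then $[A,T]$ has rank one. By (13), every Loewner matrix

$$\left(\frac{f(x_i)-f(y_j)}{x_i-y_j}\right)_{i,j}$$

has rank at most $\ell$.

Let $\rho$ be the largest rank that occurs. Choose a nonsingular Loewner matrix of size $\rho$, and add a column with a new node $y_0$. The resulting matrix has a null vector $(w_0,\dots,w_\rho)\ne0$. By maximality, every further row is a combination of the existing ones. Hence

$$f(x)\sum_{j=0}^\rho\frac{w_j}{x-y_j}=\sum_{j=0}^\rho\frac{w_jf(y_j)}{x-y_j},\qquad x\in\Omega\setminus\{y_0,\dots,y_\rho\}.$$

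The sum on the left is a nonzero rational function. Thus $f$ agrees with a rational function outside a finite set $\Omega_0\subseteq\Omega$.

Let $h$ interpolate $f$ on $\Omega_0$. Write $f-h=p/q$ on $\Omega\setminus\Omega_0$, with $q$ nonvanishing there. Multiplying both $p$ and $q$ by $\prod_{z\in\Omega_0}(x-z)$ gives (14). □

Next, let $a\in\mathbb R^g$ and consider a solution given by a noncommutative power series,

$$s(A)=\sum_ws_w\,(A-aI)^w,\qquad\sum_w|s_w|\,\sigma^{|w|}<\infty\quad\text{for some }\sigma>0. \tag{15}$$

A *ball about $a$* is the set of Hermitian tuples, of all sizes, with $\max_i\|A_i-a_iI\|_2<\sigma'$, where $0<\sigma'\le\sigma$.

We use Fliess's theorem [13]: the Hankel matrix $(s_{uv})_{u,v}$ has finite rank if and only if $s_w=\beta M^w\gamma$ for a row $\beta$, square matrices $M_1,\dots,M_g$ and a column $\gamma$. Such a series is called *rational*.

**Theorem 5.** *The problem (15) is refinable on some ball about $a$ if and only if its series is rational. In that case, a fixed scheme without inversions solves it quadratically on some ball about $a$.*

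**Proof.** On a small ball, a rational series equals

$$(\beta\otimes I)\Big(I-\sum_iM_i\otimes(A_i-a_iI)\Big)^{-1}(\gamma\otimes I).$$

The proof of (b) ⇒ (c) in Theorem 1 shows that all blocks of this inverse are given by formulas. Theorem 1 then supplies the scheme.

Conversely, fix an index $i$, small Hermitian tuples $B,C$, and a vector $e$. Start from $aI+(B\oplus C)$, and insert $t\,ee^*$ in both off-diagonal blocks of the $i$th matrix, with $t$ real and small. For $T=I\oplus0$, inequality (13) shows that the upper right block of the solution has rank at most $2\ell$. Dividing by $t$ and letting $t\to0$ gives

$$\operatorname{rank}\sum_{u,v}s_{ux_iv}\,B^uee^*C^v\le2\ell, \tag{16}$$

where $x_i$ is the $i$th letter. The minors of this matrix are holomorphic in $B$ and $C$. Hence (16) extends from small Hermitian tuples to small complex tuples.

Take a basis $e_u$ indexed by the words of length at most $m$, and let $e=e_\emptyset$. For small $\tau>0$, define

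$$B_je_u=\tau e_{x_ju},\qquad e_v^TC_j=\tau e_{vx_j}^T,$$

where longer words give zero. The matrix in (16) becomes $(\tau^{|u|+|v|}s_{ux_iv})_{|u|,|v|\le m}$.

As $m$ is arbitrary, the Hankel columns whose words begin with $x_i$ span a space of dimension at most $2\ell$. The whole Hankel matrix therefore has rank at most $1+2g\ell$, and the series is rational. □

## 5. Examples

In this section, we apply the criteria to the usual generalized inverses and matrix equations. The outcome is collected in Table 1.

**Example 1.** When it exists, the outer inverse of $A$ with the range and null space of $G$ equals $G(GAG)^\dagger G$ [2]. The choices $G=A^*$, $N^{-1}A^*M$, $A$ and $A^\nu$ give, respectively, the Moore–Penrose inverse, its version with positive definite weights $M,N$, the group inverse, and the Drazin inverse for index at most $\nu$. Theorem 1 applies to all of them.

**Example 2.** The bound on the index cannot be dropped. Let $C$ be a diagonal matrix of size $\nu$ with distinct nonzero entries, let $N$ be the upper nilpotent Jordan block of size $\nu$, and let $\mathbf 1$ be the vector of ones. The block formula of [26] gives

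$$A=\begin{pmatrix}C&\mathbf 1e_1^T\\0&N\end{pmatrix},\qquad A^D=\begin{pmatrix}C^{-1}&\sum_{j=0}^{\nu-1}C^{-j-2}\mathbf 1e_{j+1}^T\\0&0\end{pmatrix}.$$

The upper right block of $A^D$ is a scaled Vandermonde matrix of rank $\nu$. For $T=I\oplus0$, the commutators with the Hermitian parts of $A$ have rank two. Thus (13) gives $\nu\le8\cdot3^\mu$.

Repeated squaring in Example 1 gives a matching upper bound. The least cost of refining the Drazin inverse for index at most $\nu$ is therefore $\Theta(\log\nu)$.

**Example 3.** By Theorem 4, the exponential, the logarithm and the noninteger powers are not refinable on positive definite matrices, even if the spectrum is confined to an arbitrarily short interval. Neither is the sign function on nonsingular Hermitian matrices. Restricting to Hermitian data gives the same conclusion for the polar factor.

Now consider $X+A^*X^{-1}A=Q$. For $Q=I$ and Hermitian $A$ with $\|A\|_2<1/2$, its maximal solution is

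$$X=\tfrac12\big(I+(I-4A^2)^{1/2}\big).$$

Hence this problem is not refinable. In particular, no secant, Kurchatov or Steffensen scheme with $n\times n$ divided differences can satisfy (2) for all data of this equation and almost all nearby seeds.

**Example 4.** Linear equations can fail as well. For $A=\frac12I+B$ with $B$ small, the Lyapunov equation $AX+XA=C$ has the solution

$$X=\sum_{j,k\ge0}(-1)^{j+k}\binom{j+k}{j}B^jCB^k.$$

Up to signs of rows and columns, its Hankel matrix contains the symmetric Pascal matrices of all sizes. These are nonsingular, so Theorem 5 shows that the problem is not refinable.

**Example 5.** Theorem 2 needs a hypothesis on the set of data. For nilpotent $A$, the iteration $X_{k+1}=C+AX_kA$ reaches $\sum_kA^kCA^k$ in finitely many steps from every seed. It is therefore R-superlinear.

However, take $A=N\oplus N$, with $N$ as in Example 2, and let the only nonzero block of $C$ be the upper right block $e_\nu e_1^T$. The corresponding block of the solution has rank $\nu$. Thus (13) fails for $T=I\oplus0$ and large $\nu$, and the problem is not refinable.

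**Table 1.** Existence of self-correcting superlinear schemes with bounded cost and memory.

| Problem | Result | Reason |
|---|---|---|
| Moore–Penrose, weighted, group and outer inverses | Fixed scheme without inversions | Theorem 1 |
| Drazin inverse, index at most $\nu$ | Least cost $\Theta(\log\nu)$ | Example 2 |
| Drazin inverse, unrestricted index | Not refinable | Corollary 1 |
| Roots, exponential, logarithm, sign, polar factor | Not refinable | Theorem 4 |
| Maximal solution of $X+A^*X^{-1}A=Q$ | Not refinable | Theorem 4 |
| Lyapunov equation | Not refinable | Theorem 5 |

## 6. Conclusions

Among problems that respect direct sums, we have characterized those that admit a self-correcting superlinear scheme with a bounded number of matrix products, inversions and stored matrices. For fixed schemes in the sense of Definition 3, they are exactly the blocks of Moore–Penrose inverses of pencils. The corrected Newton–Schulz, secant, Kurchatov-type and Steffensen schemes each solve all of them.

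Singular divided differences and adaptive parameters can add only limits of such blocks, for pencils of bounded size. They add nothing for functions of a Hermitian matrix or, locally, for convergent power series. We have not determined whether they add anything for arbitrary sets of data.

For the problems marked as not refinable in Table 1, the outcome does not depend on which scalar method is adapted. A scheme for any of them must give up superlinear error bounds, rely on special seeds, let its cost or memory grow, or use operations on individual entries.
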